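\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\BBP}{\mathbb{P}}
\newcommand{\BBE}{\mathbb{E}}
\newcommand{\IND}{\mathbb{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\clF}{\mathcal{F}}
\newcommand{\clC}{\mathcal{C}}
\newcommand{\clD}{\mathcal{D}}
\newcommand{\BCT}{\textsf{BCT}}
\newcommand{\CTW}{\textsf{CTW}}
\newcommand{\pf}[1]{\noindent{\em #1.}\ }
\newcommand{\qed}{\hfill$\Box$\par\medbreak}

\title{Bayesian Context Trees Without a Depth Bound:\\
Consistency and Exact Rates for Ergodic Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bayesian Context Trees (BCT) posterior is known to concentrate on the true
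model when the maximal depth $D$ is fixed and the data come from a suitable
Markov chain of memory at most $D$. Both restrictions are removed here. For
every stationary ergodic source on $m$ symbols and every value of the prior
hyperparameter, the posterior is shown to identify each finite context of the
source, up to null sets, with probability one. The convergence is uniform over
all sufficiently large $D$, including $D=\infty$, and no mixing condition is
needed. A simple condition, satisfied by all sources with full support, is
necessary and sufficient for the possibly infinite context tree itself to be
recovered. Under full support the posterior error is identified up to a factor
$1+o(1)$: multiplied by $n^{(m-1)^2/2}$, it has an explicit limit law and obeys
a law of the iterated logarithm. It also follows that the leading term of the
redundancy bound for context-tree weighting is attained at every ergodic
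variable-memory chain, however large the depth.
\end{abstract}

\section{Introduction}

Suppose that a time series $x_1^n=(x_1,\ldots,x_n)$ with values in a finite
alphabet is observed, and that we wish to learn which parts of the past
influence the next symbol. Rissanen's tree sources~\cite{rissanen83} express the
answer as a {\em context tree}. The context-tree weighting (\CTW) algorithm of
Willems, Shtarkov and Tjalkens~\cite{wst} averages over all such trees of depth
at most $D$, and the Bayesian Context Trees (\BCT) framework~\cite{bct} turns
this average into a method for exact Bayesian inference.

The frequentist justification of the method was given by
Kontoyiannis~\cite{K}. His central statistical result is that, for fixed $D$ and
an ergodic chain whose minimal model $T^*$ has depth at most $D$, the posterior
probability of $T^*$ tends to one almost surely. Papageorgiou and
Kontoyiannis~\cite{PK} added a rate of convergence, again for fixed $D$. In
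applications, however, a bound on the memory is seldom available, and the memory
need not be finite. One would like to let $D$ grow with $n$, to choose it from
the data, or to take $D=\infty$ as Willems~\cite{willems98} does for
compression.

It is not obvious that this is safe. The proofs for fixed $D$ compare $T^*$ with
finitely many competitors, each of which pays $\frac12\log n$ per additional
parameter. A deep tree has many rarely visited leaves, and each of these costs
only a constant. For the related problem of estimating a Markov order,
Csisz\'ar and Shields~\cite{CS} showed that the Bayesian estimator becomes
inconsistent once the bound on the order is dropped, even on uniform i.i.d.\
data. Moreover, for a range of values of its hyperparameter, the \BCT\ prior
with $D=\infty$ gives positive probability to infinite trees.

The purpose of this paper is to show that the \BCT\ posterior is nevertheless
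consistent at all depths simultaneously, for general stationary ergodic sources,
and to find its exact rate of convergence. Section~\ref{s:prelim} fixes the
setting. The results are stated and compared with earlier work in
Section~\ref{s:main}, and they are proved in Section~\ref{s:proofs}.

\section{Preliminaries: Sources, Trees and Posteriors}
\label{s:prelim}

\subsection{Ergodic sources and their context trees}

Let $A=\{0,\ldots,m-1\}$ with $m\geq2$, and put $\kappa=(m-1)/2$. Logarithms are
natural. A {\em context} is a finite string $s=s_1\cdots s_d$ over $A$, with
length or depth $|s|=d$. It {\em occurs at time $i$} if
$X_{i-1}=s_1,\ldots,X_{i-d}=s_d$. Contexts are the nodes of the $m$-ary tree
rooted at the empty string $\lambda$, in which the children of $s$ are $sj$,
$j\in A$. We write $t\succeq s$, and call $t$ a descendant of $s$, if $t=sy$ for
a possibly empty string $y$. An {\em antichain} is a set of contexts none of
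which is a descendant of another. All trees are {\em proper}, meaning that each
node has $0$ or $m$ children. For a tree $T$, the notation $s\in T$ means that
$s$ is a leaf, and $T|_k$ is $T$ cut off at depth $k$.

Let $\mu$ be a stationary ergodic law on $A^{\mathbb Z}$, and let $\mu(s)$ be
the probability that $s$ occurs at time $0$. Call $s$ {\em positive} if
$\mu(s)>0$ and {\em null} otherwise; $\mu$ has {\em full support} if every
context is positive. Write $\nu(s)$ for the number of positive children of $s$,
and say that $s$ {\em branches} if $\nu(s)\geq2$.

For positive $s$, let $\theta^*_s(j)=\mu(js)/\mu(s)$ be the probability that $s$
is followed by $j$. Call $s$ {\em sufficient} if it is null, or if
$\theta^*_t=\theta^*_s$ for all positive $t\succeq s$. In the second case, by
martingale convergence, $\theta^*_s$ is the conditional law of the next symbol
given the entire past whenever $s$ occurs. The {\em context tree} $T^*$ of $\mu$
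is the tree whose internal nodes are the contexts that are not sufficient. It
may be infinite. We write $I_k$ and $L_k$ for its sets of internal nodes and of
leaves of depth less than $k$.

Throughout, the observations $X_1,X_2,\ldots$ and the initial context
$X_{-\infty}^0$ arise in one of three ways.
\begin{itemize}
\item[$(a)$] The two-sided process $\{X_i\}$ has law $\mu$.
\item[$(b)$] The law $\mu$ has full support, $X_1^\infty$ is drawn from $\mu$,
and $X_{-\infty}^0$ is any fixed padding.
\item[$(c)$] A variable-memory chain is run from any fixed initial context. It
has a unique stationary law $\mu$, and all leaves of its finite minimal model
are positive. That model is then $T^*$.
\end{itemize}
Setting $(c)$ includes the ergodic chains of~\cite{K}.

Let $a_s(j)$ be the number of times $1\leq i\leq n$ at which $s$ occurs and
$X_i=j$. Put $M_s=\sum_ja_s(j)$ and $\hat p_s=a_s/M_s$, with the dependence on
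$n$ suppressed, and let $\clF_i=\sigma(X_{-\infty}^i)$. The three settings share
the following properties.
\begin{itemize}
\item[(F1)] Almost surely (a.s.), $a_s(j)/n\to\mu(js)$ and $M_s/n\to\mu(s)$ for
all $s$ and $j$, and $M_s$ stays bounded if $s$ is null.
\item[(F2)] Let $v$ be positive and sufficient. On the event that $v$ occurs at
time $i\geq1$ we have $\theta^*_v(X_i)>0$ a.s., and, if $i>|v|$, also
$\BBP(X_i=j|\clF_{i-1})=\theta^*_v(j)$.
\end{itemize}
These follow from the ergodic theorem and from sufficiency. In $(b)$ the padding
changes the counts at $s$ by at most $|s|$, and in $(c)$ the chain enters its
unique closed class in finite time.

\subsection{Prior structure and posterior}

Fix $\beta\in(0,1)$. For $|s|\leq D<\infty$, let $\pi_{s,D}$ be the law of the
random tree grown from $s$ as follows. Each node of depth less than $D$
independently becomes a leaf with probability $\beta$ and otherwise receives $m$
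children, and nodes of depth $D$ are leaves. The \BCT\ model prior is
$\pi_D=\pi_{\lambda,D}$; see~\cite[Proposition~3.1]{PK}. Each leaf carries an
independent Dirichlet$(1/2,\ldots,1/2)$ parameter. Integrating these out gives a
model $T$ the marginal likelihood $\prod_{s\in T}P_{e,s}$, where
\[
P_{e,s}=\frac{\Gamma(m/2)}{\Gamma(M_s+m/2)}
\prod_{j\in A}\frac{\Gamma(a_s(j)+1/2)}{\Gamma(1/2)}
\]
is the Krichevsky--Trofimov probability~\cite{KT}. By Stirling's formula, for
$M_s\geq1$,
\begin{equation}
P_{e,s}=\gamma(a_s)\,M_s^{-\kappa}\prod_{j}\hat p_s(j)^{a_s(j)},
\label{eq:KT}
\end{equation}
where $\gamma(a_s)$ lies between two positive constants depending only on $m$.
When all the counts tend to infinity, $\gamma(a_s)$ tends to
$\gamma:=2^{\kappa}\Gamma(m/2)/\Gamma(1/2)$.

The weighted probabilities of the \CTW\ algorithm are
\begin{equation}
P^D_{w,s}=\sum_S\pi_{s,D}(S)\prod_{t\in S}P_{e,t}.
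\label{eq:Pw}
\end{equation}
They satisfy $P^D_{w,s}=P_{e,s}$ for $|s|=D$, and
\begin{equation}
P^D_{w,s}=\beta P_{e,s}+(1-\beta)\prod_jP^D_{w,sj},\qquad |s|<D.
\label{eq:rec}
\end{equation}
Writing $x$ for the data $X_{-\infty}^n$, the prior predictive likelihood is
$P^*_D(x)=P^D_{w,\lambda}$. Telescoping~(\ref{eq:rec}) shows that the posterior
$\pi_D(\cdot|x)$ is again a branching process~\cite[Proposition~3.2]{PK}, in
which a node $s$ with $|s|<D$ becomes a leaf with probability
\[
b^D_s=\beta P_{e,s}/P^D_{w,s}.
\]
Hence, for $D\geq k$, the {\em posterior error}
$\varepsilon_n(k,D):=\pi_D(T|_k\neq T^*|_k\mid x)$ satisfies
\begin{equation}
1-\varepsilon_n(k,D)=\prod_{s\in I_k}(1-b^D_s)\prod_{s\in L_k}b^D_s.
\label{eq:err}
\end{equation}

For given data, each $P^D_{w,s}$ is constant for all large $D$
(Lemma~\ref{lem:depths}). We define $P^\infty_{w,s}$, $P^*_\infty$ and
$b_s^\infty$ as these eventual values, and $\pi_\infty(\cdot|x)$ as the
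branching process with stopping probabilities $b_s^\infty$. This is the
posterior for the untruncated prior $\pi_\infty$, with each infinite branch
treated as a leaf. That prior charges infinite trees exactly when
$\beta<1-1/m$.

\section{Main Results: Consistency and Rates}
\label{s:main}

All results hold for every $\beta\in(0,1)$. Limits and $O(\cdot)$, $o(\cdot)$
terms refer to $n\to\infty$. Implied constants may be random, but they depend on
neither $n$ nor $D$. Since the statements are uniform in $D$, they apply to any
choice of depth in the stated range, including one made after seeing the data.

\subsection{The posterior: Consistency at every depth}

Our main theorem is the following.

\begin{theorem}
\label{thm:main}
Let $\mu$ be stationary and ergodic, and suppose that every leaf of $T^*$
branches, as it does when $\mu$ has full support. For each $k$ there is a
nonrandom $D_k<\infty$ such that
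\[
\inf_{D_k\leq D\leq\infty}\pi_D\big(T|_k=T^*|_k\,\big|\,x\big)\to1
\qquad\mbox{a.s.}
\]
If $L_k$ is nonempty and $\nu_k=\min_{s\in L_k}\nu(s)$, then, uniformly over the
same range,
\begin{equation}
\log\varepsilon_n(k,D)=-\frac{(\nu_k-1)(m-1)}{2}\log n+O(\log\log n)
\qquad\mbox{a.s.}
\label{eq:exponent}
\end{equation}
Moreover, a.s.\ for all large $n$, every maximum a posteriori (MAP) model for
every finite $D\geq D_k$ agrees with $T^*$ up to depth $k$.

If $T^*$ has finite depth $d^*$, then
\[
\inf_{d^*\leq D\leq\infty}\pi_D(T^*|x)\to1\qquad\mbox{a.s.},
\]
and eventually a.s.\ $T^*$ is the unique MAP model for all finite $D\geq d^*$.
\end{theorem}

When a leaf $s$ has only one positive child, the data cannot distinguish $s$
from that child. The next result shows that this is the only obstruction.
Starting from a positive context $s$, move to the unique positive child for as
long as there is exactly one. Let $f(s)$ be the number of steps taken before a
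branching context is reached. Put $f(s)=\infty$ if none is reached or if $s$ is
null.

\begin{theorem}
\label{thm:general}
Let $\mu$ be any stationary ergodic law.
\begin{itemize}
\item[$(i)$] For each positive leaf $s$ of $T^*$, the posterior probability that
$T$ has a leaf $t\succeq s$ with $\mu(t)=\mu(s)$ tends to one a.s.
\item[$(ii)$] In setting $(a)$, for each $k$,
\[
\pi_D\big(T|_k=T^*|_k\,\big|\,x\big)\to
\prod_{s\in L_k}\frac{\beta}{1-(1-\beta)^{f(s)+1}}\qquad\mbox{a.s.}
\]
\end{itemize}
Each limit is uniform over $D'\leq D\leq\infty$, for a nonrandom finite $D'$
that depends on $s$ or $k$. In particular, in setting $(a)$ the branching
condition of Theorem~\ref{thm:main} is necessary as well as sufficient.
\end{theorem}

For example, take the stationary binary first-order chain with
$\theta^*_0=(1/2,1/2)$ and $\theta^*_1=(1,0)$. Here $f(0)=0$ and $f(1)=1$, and
$\pi_D(T^*|x)\to1/(2-\beta)$ for every $D\geq3$. This chain is ergodic in the
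sense of~\cite{K}, so Theorem~3.6 there needs an additional hypothesis, such as
the branching condition, when some transitions are forbidden.

\subsection{The exact rate of convergence}

Under full support, (\ref{eq:exponent}) can be refined to an asymptotic
equality. Let $\rho=(m-1)^2/2$, write $\KL$ for relative entropy, and define
\[
c_s=(1-\beta)(\beta\gamma)^{m-1}
\Big(\frac{\mu(s)}{\prod_j\mu(sj)}\Big)^{\kappa},
\qquad
G_s=\sum_{j}M_{sj}\,\KL(\hat p_{sj}\|\hat p_s)\geq0.
\]

\begin{theorem}
\label{thm:rate}
Let $\mu$ be stationary and ergodic with full support, and let $L_k$ be
nonempty. Uniformly over $\max\{D_k,k+1\}\leq D\leq\infty$,
\begin{equation}
\varepsilon_n(k,D)=(1+o(1))\,n^{-\rho}\sum_{s\in L_k}c_se^{G_s}
\qquad\mbox{a.s.}
\label{eq:rate}
\end{equation}
For any, possibly data-dependent, $D=D(n)$ in this range,
\[
n^\rho\varepsilon_n(k,D)\stackrel{\clD}{\longrightarrow}
\sum_{s\in L_k}c_se^{\chi_s/2},
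\qquad\mbox{and}\qquad
\limsup_{n\to\infty}\frac{\log[n^\rho\varepsilon_n(k,D)]}{\log\log n}=1
\quad\mbox{a.s.},
\]
where the $\chi_s$ are independent chi-squared variables with $(m-1)^2$ degrees
of freedom.
\end{theorem}

For a chain with positive transition probabilities, the choice $k=d^*+1$ gives
$\varepsilon_n(k,D)=1-\pi_D(T^*|x)$, and the range is
$d^*+2\leq D\leq\infty$. The posterior mass off the true model therefore
eventually lies between a constant multiple of $n^{-\rho}$ and
$n^{-\rho}(\log n)^{1+o(1)}$, and the power of $\log n$ cannot be lowered.

\subsection{The prior predictive likelihood and prediction}

By~\cite[Theorem~3.1]{K}, the redundancy of $P^*_D$ relative to a chain with
model $T$ is at most $|T|\kappa\log n+O(1)$. Rissanen's
converse~\cite{rissanen86} allows an exceptional set of parameters, and a
mixture of infinitely many models could in principle do better on such a set.
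For the \BCT\ mixture this never happens.

\begin{theorem}
\label{thm:ppl}
Suppose that $T^*$ has finite depth $d^*$ and $N^*$ positive leaves, and let
$P(x|\theta^*,T^*)=\prod_s\prod_j\theta^*_s(j)^{a_s(j)}$, the product being over
those leaves. Uniformly over $d^*\leq D\leq\infty$,
\[
\log P^*_D(x)=\log P(x|\theta^*,T^*)-\frac{N^*(m-1)}{2}\log n+O(\log\log n)
\qquad\mbox{a.s.}
\]
\end{theorem}

\begin{corollary}
\label{cor:rest}
If in addition every leaf of $T^*$ branches, then the following hold a.s.,
uniformly over $d^*\leq D\leq\infty$.
\begin{itemize}
\item[$(i)$] $P^*_D(x)=(1+o(1))\,\pi_D(T^*)\prod_{s\in T^*}P_{e,s}$.
\item[$(ii)$] The posterior predictive distribution satisfies
$P^*_D(j|x)-\theta^*_{s(n)}(j)\to0$, where $s(n)$ is the leaf of $T^*$ occurring
at time $n+1$.
\item[$(iii)$] The joint posterior of model and parameters is within $o(1)$, in
total variation, of
$\delta_{T^*}\otimes\prod_{s\in T^*}{\rm Dir}(a_s(0)+1/2,\ldots,a_s(m-1)+1/2)$.
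\end{itemize}
\end{corollary}

The law in $(iii)$ does not involve $D$. The consistency and asymptotic
normality of the parameter posterior in~\cite[Theorems~3.7 and~3.8]{K} thus
carry over to unbounded depth.

\subsection{History and bibliographical remarks}

Theorem~\ref{thm:main} extends Theorems~3.5 and~3.6 of~\cite{K}, where the
binary case of MAP consistency is credited to Willems, Shtarkov and Tjalkens.
The strongest earlier results on the \BCT\ posterior known to us are those
of~\cite{PK}, all for fixed $D$. Theorem~4.2 there gives the upper bound
$O(n^{-\rho+\epsilon})$ for positive chains, and Theorem~4.3 treats stationary
sources under positivity and an $\alpha$-mixing condition. Theorem~\ref{thm:rate}
sharpens that rate even when $D$ is fixed. For fixed $D$,
Theorem~\ref{thm:ppl} and Corollary~\ref{cor:rest} are routine; their content is
the uniformity.

More was known for point estimators. Csisz\'ar and Talata~\cite{CT}, whose
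notion of consistency by truncation we use, treated BIC and Krichevsky--Trofimov
estimators over trees of depth $o(\log n)$. For BIC, the depth restriction was
removed by Garivier~\cite{garivier} for finite trees, and by Talata and
Duncan~\cite{TD} for stationary ergodic sources. Garivier and
Leonardi~\cite{GL} gave finite-sample bounds for penalised likelihood. These
unrestricted results rely on charging every leaf a penalty that grows like
$\log n$. They do not apply to the \BCT\ posterior, where a rarely visited leaf
costs $O(1)$ and a sum over all trees must be controlled.

Several of our tools are standard. Lemma~\ref{lem:mart}$(ii)$ is a typicality
bound of the kind used in~\cite{csiszar02,CT}, and its proof by peeling is in
the spirit of~\cite{GL}. Discarding sets of small prior mass by Markov's
inequality is familiar from Bayesian nonparametrics~\cite{BSW}. The step we
believe to be new is Lemma~\ref{lem:dom}. Because the contexts are shifts of a
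single sequence, one frequent word produces many disjoint frequent paths in the
tree, all spelling the same string. For any $\beta$, a tree drawn from the prior
is very unlikely to contain all of these paths.

\section{Proofs}
\label{s:proofs}

We begin by showing that only polynomially many depths matter.

\begin{lemma}
\label{lem:depths}
For each $n$ and $D_0$ there is an $\clF_0$-measurable set $\clD_n$ of at most
$n^2+1$ integers, with smallest element $D_0$, with the following property. If
$D\geq D_0$ and $D'$ is the largest element of $\clD_n$ not exceeding $D$, then
$P^D_{w,s}=P^{D'}_{w,s}$ for all $|s|\leq D'$. Also, for given data and all
sufficiently long $s$, we have $P^D_{w,s}=P_{e,s}$ for every $D\geq|s|$.
\end{lemma}

\pf{Proof}
Put $g_0=0$. For $p\geq1$, let $g_p\leq\infty$ be the supremum of the integers
$g\geq0$ such that $X_{-q}=X_{-q-p}$ for all $0\leq q<g$. For
$1\leq i<i'\leq n$, let $\tau(i,i')$ be the supremum of the lengths of the
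contexts that occur at both times. Either $\tau(i,i')<i'-1$, or the agreement
extends back through $X_1$, in which case $\tau(i,i')=i'-1+g_{i'-i}$. Every
finite value of $\tau$ therefore lies in the $\clF_0$-measurable set
\[
\clC_n=\{q+g_p\;:\;0\leq p,q<n,\ g_p<\infty\}.
\]
If $d\notin\clC_n$, two times that share a context of length $d$ also share one
of length $d+1$. Then $\prod_jP_{e,uj}=P_{e,u}$ whenever $|u|=d$, and
(\ref{eq:rec}) gives $P^{d+1}_{w,s}=P^d_{w,s}$ for all $|s|\leq d$. So we may
take $\clD_n=\{D_0\}\cup\{d+1:d\in\clC_n,\ d\geq D_0\}$. The last claim holds
for $|s|>\max\clC_n$.
\qed

It follows that a bound on $P^D_{w,s}$ or $b^D_s$ which is uniform over finite
$D$ also holds for $D=\infty$. From now on $D$ is finite unless stated
otherwise.

Until the end of the proof of Proposition~\ref{prop:key}, fix a positive
sufficient context $v$. Write $\theta=\theta^*_v$, and let $\theta_{\min}$ be
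its smallest nonzero entry. For $t\succeq v$ define
\[
Q_t=\prod_j\theta(j)^{a_t(j)},\qquad
E_t=P_{e,t}/Q_t,\qquad
R^D_t=P^D_{w,t}/Q_t.
\]
By (F2), $Q_t>0$ a.s. Since $Q_t=\prod_jQ_{tj}$ and $P^D_{w,t}\leq1$,
\begin{equation}
R^D_t=\sum_S\pi_{t,D}(S)\prod_{z\in S}E_z,
\qquad\mbox{and}\qquad
\beta E_t\leq R^D_t\leq\theta_{\min}^{-M_t}.
\label{eq:R}
\end{equation}
In particular, by (F1), $\log E_t$ and $\log R^D_t$ are $O(1)$ for each null
$t\succeq v$.

Our aim is to show that the whole mixture below $v$ pays the same penalty as a
single leaf.

\begin{proposition}
\label{prop:key}
Uniformly over $D\geq|v|$, we have $\log R^D_v=-\kappa\log n+O(\log\log n)$ a.s.
\end{proposition}

The proof needs three lemmas.

\begin{lemma}
\label{lem:mart}
$(i)$ For every finite antichain $W$ of descendants of $v$ and every $n$,
\[
\BBE\Big[\prod_{z\in W}E_z\,\Big|\,\clF_0\Big]\leq K:=\theta_{\min}^{-|v|}.
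\]
$(ii)$ There are a constant $C=C(m,\theta)>0$ and an a.s.\ finite random
variable $\Xi$ such that, for all $n\geq3$ and all $t\succeq v$ with
$M_t\geq1$,
\begin{equation}
E_t\leq\Xi\,M_t^{-\kappa}e^{C|t|}(\log n)^C.
\label{eq:typ}
\end{equation}
For each fixed positive $t\succeq v$,
\begin{equation}
\log E_t=-\kappa\log n+O(\log\log n)\qquad\mbox{a.s.}
\label{eq:Efixed}
\end{equation}
\end{lemma}

\pf{Proof}
$(i)$ At any time $i$, at most one $z\in W$ occurs. If one does, the product is
multiplied by $p(X_i)/\theta(X_i)$, where $p(j)=(a_z(j)+1/2)/(M_z+m/2)$ is
computed at time $i-1$. Hence the product is at most $K$ up to time $|v|$. At
later times, (F2) shows that the multiplier has conditional mean
$\sum_{j:\theta(j)>0}p(j)\leq1$.

$(ii)$ Let
\[
\xi_{t,j}=\sum_{|v|<i\leq n}\IND\{t\mbox{ occurs at time }i\}
\big(\IND\{X_i=j\}-\theta(j)\big).
\]
By (F2) and Hoeffding's lemma, $\exp(\zeta\xi_{t,j}-\zeta^2M_t/8)$ is a
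supermartingale in $n$, started at one, for each real $\zeta$. For an integer
$q\geq0$ and $h\geq0$, the maximal inequality with $\zeta=\pm4h/2^q$ gives
\[
\BBP\big(M_t\leq2^q\mbox{ and }|\xi_{t,j}|\geq h\mbox{ for some }n\big)
\leq2\exp(-2h^2/2^q).
\]
Take $h^2=2^q(|t|\log m+\log(q+1))$. The bound becomes $2m^{-2|t|}(q+1)^{-2}$,
which is summable over $(t,j,q)$. So a.s.\ the event occurs for only finitely
many triples. For those triples we still have $\xi_{t,j}^2\leq2^qM_t$ whenever
$M_t\leq2^q$. Choosing $q=\lceil\log_2M_t\rceil$, so that $2^q\leq2M_t$, we
obtain
\[
\xi_{t,j}^2/M_t\leq2|t|\log m+2\log(2+\log_2n)+\Xi_1
\]
for all $t,j,n$, with $\Xi_1$ a.s.\ finite. Now
$|a_t(j)-\theta(j)M_t|\leq|\xi_{t,j}|+|v|$. Bounding relative entropy by the
chi-squared divergence,
\[
M_t\KL(\hat p_t\|\theta)\leq
\sum_{j:\theta(j)>0}\frac{(a_t(j)-\theta(j)M_t)^2}{\theta(j)M_t}
\leq C(|t|+\log\log n)+\Xi_2,
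\]
with $\Xi_2$ a.s.\ finite. By~(\ref{eq:KT}),
$E_t=\gamma(a_t)M_t^{-\kappa}\exp\{M_t\KL(\hat p_t\|\theta)\}$. This
gives~(\ref{eq:typ}). Together with (F1) and $\KL\geq0$, it also
gives~(\ref{eq:Efixed}).
\qed

\begin{lemma}
\label{lem:geom}
Suppose that $\theta$ is not a point mass.
\begin{itemize}
\item[$(i)$] For every positive $t\succeq v$ and every $r\geq1$, there are a
positive context $w$ and an antichain of $r$ descendants $u_1,\ldots,u_r$ of
$t$, with $|u_i|\leq|w|$, such that
\begin{equation}
M_{u_iy}\geq M_{wy}-|w|
\qquad\mbox{for all strings $y$, all $i$ and all $n$.}
\label{eq:link}
\end{equation}
\item[$(ii)$] For every $N$ there is a $d>|v|$ such that each finite tree rooted
at $v$ with a positive leaf of depth $d$ has at least $N$ positive leaves.
\end{itemize}
\end{lemma}

\pf{Proof}
Let $\mu^-$ be the law of $(X_{-1},X_{-2},\ldots)$ under $\mu$. It is invariant
and ergodic under the shift $\sigma$ that deletes the first symbol. We claim
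that it has no atoms. Since $\mu^-\{\sigma\omega\}\geq\mu^-\{\omega\}$, an atom
would have a finite forward orbit, and by ergodicity $\mu^-$ would be carried by
one periodic orbit. Then $X_0$ would be determined by its past, and $\theta$
would be a point mass.

$(i)$ There are only countably many eventually periodic sequences. So
$\mu^-$-almost every $\omega=\omega_1\omega_2\cdots$ is not eventually periodic,
has only positive prefixes and, by the ergodic theorem, contains $t$ infinitely
often. Fix one such $\omega$, and choose $p_1<\cdots<p_r$ so that each
$\sigma^{p_i}\omega$ begins with $t$. These $r$ sequences are distinct. Hence,
for $h$ large enough, the strings $u_i=\omega_{p_i+1}\cdots\omega_h$ are
distinct descendants of $t$ and form an antichain. Let
$w=\omega_1\cdots\omega_h$. Whenever $wy$ occurs at time $q$, the context $u_iy$
occurs at time $q-p_i$. This proves~(\ref{eq:link}).

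$(ii)$ Consider the positive $t\succeq v$ for which fewer than $N$ of the
contexts $z$ with $v\preceq z\prec t$ branch. If there were infinitely many
such $t$, K\"onig's lemma would give an infinite path of positive contexts,
only finitely many of which branch. Along this path $\mu(\cdot)$ would be
eventually constant and positive, giving an atom. So there are finitely many,
and we take $d>|v|$ larger than all their depths. A positive leaf of depth $d$
then has at least $N$ branching ancestors in the tree. Each of them has a
positive child off the path to that leaf, and the tree has a positive leaf at or
below that child.
\qed

The next lemma is the main step. Call a random variable a {\em mixture below
$t$} if it is a finite sum $\sum_W\alpha(W)\prod_{z\in W}E_z$, where each $W$ is
a finite, possibly empty, antichain of descendants of $t$, and the weights
$\alpha(W)\geq0$ are nonrandom and sum to at most one.

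\begin{lemma}
\label{lem:dom}
Suppose that $\theta$ is not a point mass, and let $t\succeq v$ be positive. For
each $n$ and each $D\geq|t|$ there is a mixture $V^D_t$ below $t$ such that,
a.s.\ for all large $n$,
\[
R^D_t\leq n^{-\kappa/2}\,V^D_t\qquad\mbox{for all }D\geq|t|.
\]
\end{lemma}

\pf{Proof}
With $C$ as in~(\ref{eq:typ}), put
\[
\eta=\frac{\kappa}{4[C+(\kappa+1)\log m]},\qquad
\ell=\lceil\eta\log n\rceil.
\]
Choose $r$ so that $m(1-\beta)^r\leq e^{-\kappa/\eta}$, and take
$w,u_1,\ldots,u_r$ from Lemma~\ref{lem:geom}$(i)$. These contexts are nonrandom
and do not depend on $n$ or $D$.

Call a tree $S$ rooted at $t$ {\em bad} if, for some $y\in A^\ell$, all of
$u_1y,\ldots,u_ry$ are internal nodes of $S$. The $r$ paths from $u_i$ to $u_iy$
are disjoint, because the $u_i$ form an antichain. For a given $y$, at least
$r\ell$ specified nodes must therefore all receive children. A union bound over
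$y$ gives, for every $D$,
\begin{equation}
\pi_{t,D}(S\mbox{ is bad})\leq m^\ell(1-\beta)^{r\ell}\leq n^{-\kappa}.
\label{eq:bad}
\end{equation}
Let $B=\{z\succeq t:|z|\leq|w|+\ell\}$, so that $|B|=O(m^\ell)$, and define
\[
V^D_t=\frac{n^\kappa}{2}\sum_{S\ {\rm bad}}\pi_{t,D}(S)\prod_{z\in S}E_z
+\frac{1}{2|B|}\sum_{z\in B}\;\sum_{S:\,z\in S}\pi_{t,D}(S)
\prod_{z'\in S,\,z'\neq z}E_{z'}.
\]
Badness does not depend on the data, so by~(\ref{eq:bad}) this is a mixture
below $t$.

Now let $B^+=\{z\in B:M_z\geq\mu(w)nm^{-\ell}/3\}$. We claim that, a.s.\ for all
large $n$, every tree that is not bad has a leaf in $B^+$. By (F1), eventually
$\sum_{y\in A^\ell}M_{wy}=M_w\geq\mu(w)n/2$. So some $y\in A^\ell$, depending on
the data, has $M_{wy}\geq\mu(w)nm^{-\ell}/2$. Since $nm^{-\ell}\to\infty$,
(\ref{eq:link}) shows that all the $u_iy$ belong to $B^+$ for large $n$. If $S$
is not bad, some $u_iy$ is not an internal node of $S$, so $S$ has a leaf $z$
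with $t\preceq z\preceq u_iy$. As $M_z\geq M_{u_iy}$, this leaf is in $B^+$,
which proves the claim.

Split the sum in~(\ref{eq:R}) into bad trees and the rest, and in each of the
latter bound the factor belonging to a leaf in $B^+$. This yields, for all $D$
at once,
\[
R^D_t\leq\max\Big\{2n^{-\kappa},\;2|B|\max_{z\in B^+}E_z\Big\}\,V^D_t.
\]
By~(\ref{eq:typ}) and the choice of $\eta$,
\[
|B|\max_{z\in B^+}E_z
=O\big(m^\ell(nm^{-\ell})^{-\kappa}e^{C\ell}(\log n)^C\big)
=O\big(n^{-3\kappa/4}(\log n)^C\big).
\]
So the factor multiplying $V^D_t$ is eventually less than $n^{-\kappa/2}$.
\qed

\pf{Proof of Proposition~\ref{prop:key}}
The lower bound follows from~(\ref{eq:R}) and~(\ref{eq:Efixed}).

For the upper bound, suppose first that $\theta$ is a point mass. Then
$P_{e,t}=\BBE[\vartheta^{M_t}]$ for all $t\succeq v$, where the expectation is
over a Beta$(1/2,\kappa)$ variable $\vartheta$ only. If $M_v\geq1$, Jensen's
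inequality gives $P_{e,t}\leq P_{e,v}^{M_t/M_v}$. Thus
$\prod_{t\in S}P_{e,t}\leq P_{e,v}$ for every finite tree $S$ rooted at $v$. So
$R^D_v\leq E_v$, and~(\ref{eq:Efixed}) applies.

Now suppose that $\theta$ is not a point mass. Let $U$ be a fixed, finite,
nonempty antichain of positive descendants of $v$, and let $D_0$ be the largest
depth in $U$. The product $\prod_{t\in U}V^D_t$ is a mixture below $v$, so by
Lemma~\ref{lem:mart}$(i)$ its conditional mean given $\clF_0$ is at most $K$.
The set $\clD_n$ of Lemma~\ref{lem:depths} is $\clF_0$-measurable, and therefore
\[
\BBP\Big(\max_{D\in\clD_n}\prod_{t\in U}V^D_t>n^4\Big)\leq K(n^2+1)/n^4.
\]
This is summable. By the Borel--Cantelli lemma and Lemmas~\ref{lem:depths}
and~\ref{lem:dom}, eventually a.s.,
\begin{equation}
\sup_{D\geq D_0}\prod_{t\in U}R^D_t
=\max_{D\in\clD_n}\prod_{t\in U}R^D_t\leq n^{4-|U|\kappa/2}.
\label{eq:prod}
\end{equation}

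Choose $N$ with $N\kappa/2\geq4+\kappa$, and take $d$ from
Lemma~\ref{lem:geom}$(ii)$. For $D\geq d$, cutting the trees at depth $d$ gives
\[
R^D_v=\sum_S\pi_{v,d}(S)\prod_{t\in S,\,|t|<d}E_t\prod_{t\in S,\,|t|=d}R^D_t.
\]
The number of terms depends on neither $n$ nor $D$, and in each term the null
leaves contribute a factor $O(1)$. There are two cases.

{\em Case 1: $S$ has no positive leaf of depth $d$.} The tree has at least one
positive leaf, and each positive leaf $t$ contributes $E_t$.
By~(\ref{eq:Efixed}), the term is at most $n^{-\kappa}(\log n)^{O(1)}$.

{\em Case 2: $S$ has a positive leaf of depth $d$.} The set $U$ of its positive
leaves has at least $N$ elements. Using $E_t\leq R^D_t/\beta$ and
then~(\ref{eq:prod}), the term is $O(n^{-\kappa})$, uniformly in $D$.

Finally, for each of the finitely many $D$ with $|v|\leq D<d$, the sum
in~(\ref{eq:R}) has finitely many terms, and each is bounded as in Case~1.
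\qed

We can now determine the posterior stopping probabilities.

\begin{proposition}
\label{prop:b}
$(i)$ If $s$ is an internal node of $T^*$, there are nonrandom $d(s)>|s|$ and
$\delta>0$ such that $\sup_{D\geq d(s)}b^D_s\leq e^{-\delta n}$ eventually a.s.
If $T^*$ has finite depth $d^*$, then $d(s)\leq d^*$.

$(ii)$ If $s$ is positive and sufficient, then, uniformly over $D>|s|$,
\[
\log\frac{1-b^D_s}{b^D_s}=-(\nu(s)-1)\kappa\log n+O(\log\log n)
\qquad\mbox{a.s.}
\]
\end{proposition}

\pf{Proof}
$(i)$ Let $d(s)$ be the least depth of a positive $t\succeq s$ with
$\theta^*_t\neq\theta^*_s$. If $T^*$ is finite, all contexts of depth $d^*$ are
sufficient, so $d(s)\leq d^*$. Let $S$ be the complete tree from $s$ down to
depth $d(s)$. By~(\ref{eq:KT}) and (F1), with $H$ denoting entropy,
\begin{equation}
\frac1n\log\frac{\prod_{z\in S}P_{e,z}}{P_{e,s}}\to
\mu(s)H(\theta^*_s)-\sum_{z\in S:\,\mu(z)>0}\mu(z)H(\theta^*_z)
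\qquad\mbox{a.s.}
\label{eq:under}
\end{equation}
The limit is positive by strict concavity, since $\theta^*_s$ is the average of
the $\theta^*_z$ with weights $\mu(z)/\mu(s)$ and they do not all equal
$\theta^*_s$. Also, $\pi_{s,D}(S)$ is bounded away from zero over $D\geq d(s)$.
Keeping only this term in~(\ref{eq:Pw}) proves the claim.

$(ii)$ Take $v=s$. By~(\ref{eq:rec}),
\begin{equation}
\frac{1-b^D_s}{b^D_s}
=\frac{1-\beta}{\beta}\cdot\frac{\prod_jP^D_{w,sj}}{P_{e,s}}
=\frac{1-\beta}{\beta}\cdot\frac{\prod_jR^D_{sj}}{E_s}.
\label{eq:odds}
\end{equation}
Each of the $\nu(s)$ positive children is sufficient with the same $\theta$, so
Proposition~\ref{prop:key} applies to it. The null children contribute $O(1)$ to
the logarithm, and $E_s$ is given by~(\ref{eq:Efixed}).
\qed

In the remaining proofs, $D_k$ is the maximum of $k$ and the numbers $d(s)$,
$s\in I_k$.

\medskip

\pf{Proof of Theorem~\ref{thm:main}}
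Apply Proposition~\ref{prop:b} to the finitely many factors in~(\ref{eq:err}).
Uniformly over $D\geq D_k$, the $b^D_s$ with $s\in I_k$ are exponentially small.
For $s\in L_k$ we have $\nu(s)\geq2$, so $b^D_s\to1$ uniformly. Hence, for some
$\delta>0$,
\begin{equation}
\varepsilon_n(k,D)=(1+o(1))\sum_{s\in L_k}\frac{1-b^D_s}{b^D_s}
+O(e^{-\delta n}).
\label{eq:sum}
\end{equation}
This gives both the convergence and~(\ref{eq:exponent}).

If $s$ is a node of a MAP model, the part of that model rooted at $s$ must give
a largest term in~(\ref{eq:Pw}). For $s\in I_k$, (\ref{eq:under}) shows that
eventually the one-leaf tree $\{s\}$ does not, for any $D\geq D_k$. For
$s\in L_k$, eventually $b^D_s>1/2$ for all $D\geq D_k$, so $\{s\}$ gives the
unique largest term. By induction from the root, every MAP model agrees with
$T^*$ up to depth $k$.

If $T^*$ is finite, then $D_k\leq\max\{k,d^*\}$. The last assertions follow on
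taking $k=d^*$ when $D=d^*$, and $k=d^*+1$ when $D>d^*$.
\qed

\pf{Proof of Theorem~\ref{thm:general}}
For a positive leaf $s$ of $T^*$, consider the path of unique positive children
that defines $f(s)$. All contexts on it have probability $\mu(s)$. If
$f(s)<\infty$, the path ends at a sufficient branching context $\bar s$, and
$b^D_{\bar s}\to1$ uniformly over $D>|\bar s|$ by
Proposition~\ref{prop:b}$(ii)$.

$(i)$ By Proposition~\ref{prop:b}$(i)$, the posterior probability that $s$ is a
node of $T$ tends to one, uniformly over $D\geq D_{|s|}$. Suppose that it is a
node. If $f(s)<\infty$, then $T$ has a leaf on the path unless $\bar s$ is
internal in $T$. That is impossible for $D\leq|\bar s|$, and otherwise has
probability at most $1-b^D_{\bar s}$. If $f(s)=\infty$ and $D$ is finite, $T$
always has a leaf on the path. For $D=\infty$ this holds with posterior
probability one, because $b^\infty_t=\beta$ for all long enough $t$ by
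Lemma~\ref{lem:depths}.

$(ii)$ In setting $(a)$, null contexts a.s.\ never occur. If $f(s)=\infty$,
every product in~(\ref{eq:Pw}) therefore equals $P_{e,s}$, and $b^D_s=\beta$. If
$f=f(s)<\infty$, then $P_{e,t}$ is constant along the path, and the null
siblings have weighted probability one. Iterating~(\ref{eq:rec}) for
$D>|\bar s|$ gives
\[
\frac{P^D_{w,s}}{P_{e,s}}=\beta\sum_{i=0}^{f}(1-\beta)^i
+(1-\beta)^{f+1}\frac{\prod_jP^D_{w,\bar sj}}{P_{e,\bar s}}
\to1-(1-\beta)^{f+1}.
\]
The convergence is uniform in $D$, by~(\ref{eq:odds}) applied at $\bar s$. In
both cases $b^D_s\to\beta/[1-(1-\beta)^{f(s)+1}]$, and this limit equals one
only when $f(s)=0$. The result follows from~(\ref{eq:err}) and
Proposition~\ref{prop:b}$(i)$.
\qed

\pf{Proof of Theorem~\ref{thm:rate}}
Let $s\in L_k$. Each child $sj$ is sufficient, branches, and has depth less than
$D$. So $P^D_{w,sj}=\beta P_{e,sj}/b^D_{sj}=(1+o(1))\beta P_{e,sj}$, uniformly
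in $D$. All counts at $s$ and its children tend to infinity. Hence,
by~(\ref{eq:odds}), (\ref{eq:KT}) and (F1),
\[
\frac{1-b^D_s}{b^D_s}
=(1+o(1))(1-\beta)(\beta\gamma)^{m-1}
\Big(\frac{M_s}{\prod_jM_{sj}}\Big)^\kappa e^{G_s}
=(1+o(1))\,c_sn^{-\rho}e^{G_s}.
\]
Substituting this into~(\ref{eq:sum}) proves~(\ref{eq:rate}).

For the two limits we use the following classical facts. Let $S_n$ be a real
martingale with bounded increments, whose predictable quadratic variation
divided by $n$ converges a.s.\ to a constant $\sigma^2$. Then $S_n/\sqrt n$
converges in distribution to $N(0,\sigma^2)$~\cite[Corollary~3.1]{HH}. If
$\sigma>0$, then also $\limsup_nS_n/\sqrt{2n\log\log n}=\sigma$
a.s.~\cite{stout}.

For $s\in L_k$, define an $m\times m$ matrix $Z_s$ and unit column vectors
$\psi_s,\phi_s$ by
\[
Z_s(j,j')=\frac{a_{sj}(j')-\theta^*_s(j')M_{sj}}
{\sqrt{n\mu(sj)\theta^*_s(j')}},\qquad
\psi_s(j)=\sqrt{\frac{\mu(sj)}{\mu(s)}},\qquad
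\phi_s(j')=\sqrt{\theta^*_s(j')},
\]
and let $Y_s=({\rm Id}-\psi_s\psi_s^\top)Z_s$. By (F2), apart from its first $k$
increments, $\sqrt n(Z_s)_{s\in L_k}$ is a martingale with bounded increments.
At most one of the contexts $sj$ occurs at any time. By (F1), the predictable
covariance divided by $n$ therefore converges to a block-diagonal matrix, with
one block ${\rm Id}-\phi_s\phi_s^\top$ for each row of each $Z_s$. The limiting
covariance of $Y_s$ is thus
\[
({\rm Id}-\psi_s\psi_s^\top)\otimes({\rm Id}-\phi_s\phi_s^\top),
\]
an orthogonal projection of rank $(m-1)^2$. Since $Z_s\phi_s=0$, the matrix
$Y_s$ lies in the range of this projection.

Write $\|\cdot\|$ for the Euclidean norm of the entries. By the central limit
theorem and the Cram\'er--Wold device, $(\|Y_s\|^2)_{s\in L_k}$ converges in
distribution to $(\chi_s)_{s\in L_k}$. Applying the law of the iterated
logarithm in the directions of arbitrarily fine finite nets of the unit sphere
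of the range gives $\limsup_n\|Y_s\|^2/(2\log\log n)=1$ a.s. In the same way,
$\|Z_s\|^2$ is bounded in probability and is a.s.\ $O(\log\log n)$.

Finally, $\hat p_{sj}$ and $\hat p_s$ converge to the strictly positive vector
$\theta^*_s$. A second-order expansion of the relative entropy gives
\begin{align*}
2G_s&=2\sum_jM_{sj}\KL(\hat p_{sj}\|\theta^*_s)
-2M_s\KL(\hat p_s\|\theta^*_s)\\
&=(1+o(1))\|Z_s\|^2-(1+o(1))\|\psi_s^\top Z_s\|^2
\;=\;\|Y_s\|^2+o(1)\|Z_s\|^2.
\end{align*}
The limit law now follows from~(\ref{eq:rate}). So does the value of the
$\limsup$, because $\log\sum_sc_se^{G_s}=\max_sG_s+O(1)$.
\qed

\pf{Proof of Theorem~\ref{thm:ppl}}
By~(\ref{eq:rec}), $(1-b^D_s)P^D_{w,s}=(1-\beta)\prod_jP^D_{w,sj}$. Multiplying
over the internal nodes of $T^*$,
\[
P^*_D(x)=\prod_{s\in I_{d^*}}\frac{1-\beta}{1-b^D_s}\;\prod_{s\in T^*}P^D_{w,s}.
\]
By Proposition~\ref{prop:b}$(i)$, the first product converges to a positive
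constant, uniformly over $D\geq d^*$. Null leaves of $T^*$ arise only in setting
$(a)$, where they contribute a factor of one. Proposition~\ref{prop:key},
applied at each positive leaf, completes the proof.
\qed

\pf{Proof of Corollary~\ref{cor:rest}}
By Theorem~\ref{thm:main}, $\pi_D(T^*|x)\to1$ uniformly in $D$. Part $(i)$ is
then Bayes' formula. The law in $(iii)$ is the joint posterior conditioned on
$T=T^*$, so the total variation distance equals $1-\pi_D(T^*|x)$. For the same
reason, $P^*_D(j|x)$ differs by at most $1-\pi_D(T^*|x)$ from
$(a_s(j)+1/2)/(M_s+m/2)$ evaluated at $s=s(n)$. By (F1), this ratio converges to
$\theta^*_s(j)$ for each of the finitely many leaves $s$, which proves $(ii)$.
\qed

\end{document}
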